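# A DICHOTOMY FOR LOCALLY SOLVING LOW RANK CONCAVE FLOW AND PRODUCTION-TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of finding a local minimizer of a capacitated flow problem whose nonlinear arcs have concave quadratic costs and form a fixed simple graph. If these arcs meet at most three nodes, the problem is solvable in polynomial time. If they meet four or more, it is PLS-complete, and finding merely a Karush-Kuhn-Tucker point is CLS-hard. Both hardness results hold for the rank three production-transportation problem with arbitrarily many warehouses and binary-encoded data, even when the three factories have the same cost function. If costs are separable and only two factories have nonlinear concave costs, $O(\log^2\delta)$ linear flow computations suffice, where $\delta$ is the total production.

*Key words.* Local optimization, low rank concave minimization, production-transportation problem, minimum concave cost flow, PLS-completeness.

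## 1. Introduction

A concave minimization problem is often tractable when its nonlinearity involves only a few variables, and networks supply the best-known examples. Tuy, Ghannadan, Migdalas and Värbrand [17, 18] obtained strongly polynomial algorithms for uncapacitated problems with fixed numbers of sources and nonlinear arcs. Kuno [13] admitted arbitrarily many warehouses besides three factories. He solved this rank three problem by visiting $O(\delta^2)$ vertices of a plane graph drawn on the triangle of production plans, where $\delta$ is the total production. This left open whether a fixed number of nonlinear arcs permits a polynomial algorithm, a question recorded again in [2].

When $\delta$ is too large for enumeration, the usual recourse is to settle for a local optimum [7]. With only two degrees of freedom in the production plan, one would expect this to be cheap. We show that it is as hard as any local search problem, and we identify the arrangements of nonlinear arcs for which it is easy. All numbers are written in binary, and the linear part of the network may be of any size.

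**(a)** With three factories of cost $y_i(2\delta-y_i)$, finding a local minimizer is PLS-complete, and finding a Karush-Kuhn-Tucker (KKT) point is CLS-hard (Theorem 6.3).

**(b)** A local minimizer can be found in polynomial time for any fixed number of *coherent* arcs with concave costs given by oracles (Theorem 3.2). This covers two factories, a triangle, and arcs on one face of a 2-connected plane network.

**(c)** Let the nonlinear arcs have concave quadratic costs and form a fixed simple graph. Finding a local minimizer is polynomial if they meet at most three nodes, and PLS-complete otherwise (Theorem 6.2).

Thus the number of nonlinear arcs does not decide the matter. Three arcs forming a triangle are easy, while three arcs leaving one node, or just two disjoint arcs, are hard.

The closest earlier results concern problems without network structure. Fearnley, Goldberg, Hollender and Savani proved CLS-completeness for KKT points of smooth functions on a square [4] and of quadratic functions on a box [5]. The preprint [21] sharpens the latter result to two negative eigenvalues, and shows that exact local minimization is then NP-hard. There the difficulty lies in a large indefinite quadratic form. PLS-completeness is known for unconstrained stationary points [10] and constrained second-order stationary points [12] of general smooth functions. In our setting the nonlinear part consists of two or three fixed parabolas, so all the difficulty has to come from a linear flow problem.

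Our main tool is a realization theorem (Theorem 5.3). For any efficiently computable smooth function of two variables, it gives a flow problem of polynomial size whose KKT points are approximate KKT points of that function. Several borrowed ideas enter the proof.

- The networks of Section 4.2 are essentially those of Zadeh [20], which Disser and Skutella [3] used to encode hard problems.
- Circuits with robust gradients, and their simulation by a quadratic objective, come from [5]. Lemma 5.1 is a variant of the mesa construction there.
- The fact that nudging an energy function performs backpropagation goes back at least to [19]. Resistor networks with amplifiers were used to simulate rectifier circuits in [15].
- The doubling of variables in Lemma 5.2 is the device of [9].

Section 2 formulates the problems, and Section 3 gives the polynomial algorithm. Section 4 expresses optimality in terms of node potentials. The realization theorem is proved in Section 5 and applied in Section 6.

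## 2. Formulation of the problem

The problem of [13] with separable production cost is

$$
[\mathrm P]\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{i=1}^3 g_i(y_i)\\
\text{subject to}&\displaystyle\sum_j x_{ij}=y_i\ \ (i\le3),\qquad \sum_j x_{ij}=a_i\ \ (i\ge4),\\
&\displaystyle\sum_i x_{ij}=b_j\ \ (j=1,\dots,n),\qquad \mathbf x\ge\mathbf 0,\ \mathbf y\ge\mathbf 0.
\end{array}\right.
$$

The $g_i$ are concave, the other data are positive integers, and $\delta=\sum_j b_j-\sum_{i\ge4}a_i>0$. More generally, for a network with arc set $A$ and a set $A_0\subset A$ of $r$ *nonlinear arcs*, we consider

$$
[\mathrm F]\quad\left|\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{a\in A}c_ax_a+\sum_{a\in A_0}g_a(x_a)\\
\text{subject to}&\mathbf x\text{ has a prescribed net outflow at each node},\\
&l_a\le x_a\le\kappa_a,\quad a\in A.
\end{array}\right.
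$$

The $g_a$ are concave, the outflows and bounds are integers, and [F] is assumed feasible. Bounds may be negative, so an arc can be reversed by substituting $-x_a$ for $x_a$.

For a simple graph $H$ without isolated nodes, let $[\mathrm F(H)]$ be the class of instances in which $A_0$, directions ignored, forms a copy of $H$ and each $g_a$ is a concave quadratic with rational coefficients. Problem [P] takes the form [F] when a new node is joined to the factories. Its nonlinear arcs then form the *claw* $K_{1,3}$.

We write $|\cdot|$ for the Euclidean norm and $t_+$ for $\max\{t,0\}$.

### 2.1. Notions of optimality

A *local minimizer* is a feasible point that is optimal in some Euclidean neighborhood. For differentiable costs, a *KKT point* is a feasible point that minimizes, over the feasible set, the linearization of the objective at that point. Every local minimizer is a KKT point.

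By concavity, a vertex that is no worse than its adjacent vertices is a local minimizer. Our lower bounds therefore apply also to this stronger notion, which is used in [7].

The class PLS [11] consists of the search problems that reduce to finding a local optimum when a starting point, the costs and an improving move are computable in polynomial time. The class CLS equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [4].

### 2.2. Reduction to a discrete master problem

For $\mathbf y\in\mathbf Z^r$, let $f(\mathbf y)$ be the least value of $\sum c_ax_a$ over the feasible flows that equal $\mathbf y$ on $A_0$. Let $Y$ be the set of $\mathbf y$ for which such a flow exists, and put
$$F(\mathbf y)=f(\mathbf y)+\sum_{a\in A_0}g_a(y_a).$$
We call $\mathbf y\in Y$ *stable* if it minimizes $F$ on
$$Y(\mathbf y)=\{\mathbf y'\in Y\mid\|\mathbf y'-\mathbf y\|_\infty\le1\}.$$

**Lemma 2.1.** *If $\mathbf y$ is stable, every integral flow $\mathbf x$ attaining $f(\mathbf y)$ is a local minimizer of* [F].

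*Proof.* Let $\mathbf x'$ be feasible with $\|\mathbf x'-\mathbf x\|_1\le1$. Write $\mathbf x'-\mathbf x=\sum\alpha_C\boldsymbol\chi_C$, where $\alpha_C>0$ and the $\boldsymbol\chi_C$ are signed incidence vectors of simple cycles conforming in sign to $\mathbf x'-\mathbf x$. Then $\sum\alpha_C\le1$. Each $\mathbf x+\boldsymbol\chi_C$ is feasible by integrality, and is no cheaper than $\mathbf x$ by stability. Since $\mathbf x'$ is a convex combination of these flows and $\mathbf x$, concavity gives the claim. □

For fixed $r$, stability is tested by at most $3^r$ linear flow computations. Hence finding a local minimizer of $[\mathrm F(H)]$, or of [P] with quadratic costs, belongs to PLS.

## 3. Search along coherent arcs

We call $A_0$ *coherent* if, after some of its arcs have been reversed, no simple cycle of the underlying undirected graph traverses one nonlinear arc forward and another backward.

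**Example 3.1.** Any set of edges of a triangle is coherent in every network. Orient the triangle cyclically. Any two of its arcs meet head to tail, so a simple cycle containing both traverses them in the same direction.

Arcs on one face of a 2-connected plane network are also coherent. Orient them with the face on their left, and note that the face lies on one side of each simple cycle. □

Throughout this section $A_0$ is coherent and is oriented accordingly. The following lemma belongs to the theory of complementary arcs [6, 8]. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Lemma 3.1.** *The set $Y$ is closed under $\vee$ and $\wedge$, and*
$$F(\mathbf y\vee\mathbf y')+F(\mathbf y\wedge\mathbf y')\le F(\mathbf y)+F(\mathbf y').$$

*Proof.* Let $\mathbf x,\mathbf x'$ attain $f(\mathbf y),f(\mathbf y')$. Decompose $\mathbf x'-\mathbf x$ into conforming cycle flows, and let $\mathbf d$ be the sum of those that are positive on some nonlinear arc. By coherence, $\mathbf d$ equals $(\mathbf y'-\mathbf y)_+$ on $A_0$. The flows $\mathbf x+\mathbf d$ and $\mathbf x'-\mathbf d$ are feasible, equal $\mathbf y\vee\mathbf y'$ and $\mathbf y\wedge\mathbf y'$ on $A_0$, and have total linear cost $f(\mathbf y)+f(\mathbf y')$. The separable terms on the two sides of the inequality coincide. □

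Let $\mathbf y^{\min}$ and $\mathbf y^{\max}$ be the least and greatest elements of $Y$. For an integer vector $\mathbf y$ between them, define:

> **procedure** STEP($\mathbf y$);
> **begin**
> $\quad\mathbf y^\uparrow:=$ the least element of $Y$ that is $\ge\mathbf y$;
> $\quad$**return** the least minimizer of $F$ on $Y(\mathbf y^\uparrow)$
> **end**;

Both least elements exist by Lemma 3.1. We obtain $\mathbf y^\uparrow$ by raising the lower bounds on $A_0$ to $\mathbf y$ and minimizing $\sum_{a\in A_0}x_a$. The vectors $\mathbf y^{\min}$ and $\mathbf y^{\max}$ are obtained similarly.

**Theorem 3.2.** *Let $r$ be fixed, let $A_0$ be coherent, and let $U\ge2$ bound $\kappa_a-l_a$ on $A_0$. For arbitrary concave $g_a$, a local minimizer of* [F] *can be found with $O(\log^rU)$ linear minimum cost flow computations and evaluations of the $g_a$.*

*Proof.* We show that STEP preserves order, by the argument of Topkis [16]. Let $\mathbf y\le\mathbf y'$ have images $\mathbf z,\mathbf z'$. Then $\mathbf y^\uparrow\le(\mathbf y')^\uparrow$, so $\mathbf z\wedge\mathbf z'\in Y(\mathbf y^\uparrow)$ and $\mathbf z\vee\mathbf z'\in Y((\mathbf y')^\uparrow)$. Hence
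$$F(\mathbf z\wedge\mathbf z')\le F(\mathbf z)+F(\mathbf z')-F(\mathbf z\vee\mathbf z')\le F(\mathbf z).$$
Since $\mathbf z$ is the least minimizer, $\mathbf z\le\mathbf z'$.

An order-preserving self-map of an $r$-dimensional integer box with sides at most $U$ has a fixed point, and nested bisection finds one with $O(\log^rU)$ evaluations [1]. A fixed point $\mathbf y$ of STEP lies in $Y$. Thus $\mathbf y^\uparrow=\mathbf y$, and $\mathbf y$ is stable. Lemma 2.1 completes the proof. □

In particular, $O(\log^2\delta)$ flow computations suffice for [P] if one of the $g_i$ is linear. Any number of further factories with linear costs may be present.

## 4. Energy of two-port networks

A *two-port network* $N$ has rational capacities $\kappa_a>0$, rational costs $c_a$, and two pairs of *terminals* $(s_1,t_1)$ and $(s_2,t_2)$. In *type* Y, $t_1=t_2$ and there are three distinct terminals. In *type* II there are four.

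A *flow* of $N$ is a pair $(\mathbf x,\mathbf w)$ with $0\le x_a\le\kappa_a$ and $\mathbf w\in\mathbf R^2$, such that $\mathbf x$ is conserved when $w_i$ units enter at $s_i$ and leave at $t_i$ for $i=1,2$.

For node potentials $\pi$, let $\pi(a)$ be the potential of the tail of $a$ minus that of its head. The *energy* of $N$ at $\mathbf u\in\mathbf R^2$ is
$$
E_N(\mathbf u)=\max_{(\mathbf x,\mathbf w)}\,(\mathbf u^T\mathbf w-\mathbf c^T\mathbf x)
=\min\Big\{\sum_a\kappa_a(\pi(a)-c_a)_+\ \Big|\ \pi(s_i)-\pi(t_i)=u_i,\ i=1,2\Big\}.\tag{4.1}
$$
The second equality is linear programming duality. The function $E_N$ is convex, and $\partial E_N(\mathbf u)$ consists of the vectors $\mathbf w$ of the maximizing flows.

### 4.1. Optimality conditions

We fix a conjugate pair of quadratic forms for each type:
$$
\begin{array}{lll}
\text{type Y:}&Q(\mathbf u)=\tfrac16\big(u_1^2+u_2^2+(u_1-u_2)^2\big),&Q^*(\mathbf w)=\tfrac12\big(w_1^2+w_2^2+(w_1+w_2)^2\big),\\[2pt]
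\text{type II:}&Q(\mathbf u)=\tfrac16(u_1^2+u_2^2),&Q^*(\mathbf w)=\tfrac32(w_1^2+w_2^2).
\end{array}
$$
The linear maps $\nabla Q$ and $\nabla Q^*$ are mutually inverse. Consider
$$[\mathrm N]\qquad\text{minimize }\ \mathbf c^T\mathbf x-Q^*(\mathbf w)\ \text{ over the flows of }N.$$

Multiplying all capacities and costs by a common denominator only rescales [N], so its data can be made integral. It is then an instance of [F].

- In type II we add two disjoint nonlinear arcs $(t_i,s_i)$ carrying $w_i$.
- In type Y we add a claw from a new node to the terminals, carrying $w_1$, $w_2$ and $-w_1-w_2$.

The bounds on the new arcs are taken wide enough to be redundant.

**Lemma 4.1.** *Let $(\mathbf x,\mathbf w)$ be a KKT point of* [N] *and $\mathbf u=\nabla Q^*(\mathbf w)$. Then $\nabla Q(\mathbf u)\in\partial E_N(\mathbf u)$. If $(\mathbf x,\mathbf w)$ is a local minimizer, $E_N$ is differentiable at $\mathbf u$.*

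*Proof.* The KKT condition says that $(\mathbf x,\mathbf w)$ attains the maximum in (4.1), and $\mathbf w=\nabla Q(\mathbf u)$. Suppose another maximizer has $\mathbf w'\ne\mathbf w$. Moving a fraction $t$ of the way toward it changes the objective of [N] by $-t^2Q^*(\mathbf w'-\mathbf w)<0$. So at a local minimizer $\partial E_N(\mathbf u)$ is a single point. □

### 4.2. Staircase networks

For $\mu,T>0$ with $T/\mu\in\{1,2,4,\dots\}$, let
$$\psi_{\mu,T}(t)=\max\{jt-j^2/2\mid j=0,\mu,2\mu,\dots,T\}.$$
This function is convex and nondecreasing, and vanishes for $t\le0$. The maximum is attained at the values of $j$ nearest to $t$. Hence
$$t_+^2/2-\mu^2/8\le\psi_{\mu,T}(t)\le t_+^2/2\qquad\text{for }t\le T.\tag{4.2}$$
Moreover, every subgradient at $t$ lies in $[0,T]$, within $\mu/2$ of the projection of $t$ onto $[0,T]$. Where the derivative exists, it is a multiple of $\mu$.

**Lemma 4.2.** *For rational $k>0$ and $c$, there is a network from a node $s$ to a node $t$, with $O(1+\log(T/\mu))$ arcs, whose energy minimized over its inner potentials is $k\psi_{\mu,T}(\pi(s)-\pi(t)-c)$. It carries at most $kT$ units.*

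*Proof.* Let $\varphi_K$ interpolate $w^2/2$ linearly between the integers $0,\dots,K$. For $K=1,2,4,\dots$ we construct a network $N_K$ that can carry exactly the amounts $w\in[0,K]$, at least cost $\varphi_K(w)$.

The network $N_1$ is one arc of capacity $1$ and cost $1/2$. To form $N_{2K}$, take a copy of $N_K$ from $s'$ to $t'$ and add four arcs of capacity $K$. The arcs $(s,s')$ and $(t',t)$ cost $0$, and the arcs $(s,t')$ and $(s',t)$ cost $K$.

If $w$ units are sent and the last two arcs carry $w'$ and $w''$, the cost is
$$K(w'+w'')+\varphi_K(w-w'-w'').$$
This increases with $w'+w''$, since all slopes of $\varphi_K$ are below $K$. The capacities force $w',w''\ge(w-K)_+$, and equality is feasible for $0\le w\le2K$. The least cost is thus $\varphi_K(w)$ for $w\le K$, and $2K(w-K)+\varphi_K(2K-w)$ for $w\ge K$. This is $\varphi_{2K}(w)$.

The energy of $N_K$ is the conjugate of $\varphi_K$, namely $\psi_{1,K}$. Now take $K=T/\mu$, multiply capacities by $k\mu$ and costs by $\mu$, and add $c$ to the cost of each arc leaving $s$. □

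We call this network a *staircase*. By (4.2) it approximates an *elastic arc*, by which we mean an arc contributing $k_a(\pi(a)-c_a)_+^2/2$ to the minimization in (4.1). The number $k_a>0$ is its *stiffness*. Two opposite elastic arcs produce a full square.

## 5. Realization of a smooth function

A *smooth instance* consists of a square $B=[0,L]^2$ with $L\in\{1,2,4,\dots\}$, an integer $\Lambda\ge1$, and a function $h$ on $B$. We require that $|h|\le\Lambda$ and $|\nabla h|\le\Lambda$, that $\nabla h$ be $\Lambda$-Lipschitz, and that $h$ and $\nabla h$ be computable in polynomial time at rational points.

We write $\bar{\mathbf u}$ for the projection of $\mathbf u$ onto $B$, and fix a rational accuracy $\eta\in(0,1)$. Polynomial time refers to the length of the instance and of $\eta$.

### 5.1. From the function to a circuit

A *circuit* has inputs $u_1,u_2$, gates computing rational affine functions of earlier values, and *rectifier* gates $t\mapsto t_+$. Let $\theta>0$ and evaluate the circuit at $\mathbf u$. Replace each rectifier by multiplication by some $\tau\in[0,1]$, where $\tau=1$ if its argument exceeds $\theta$ and $\tau=0$ if its argument is below $-\theta$. Every gate then becomes an affine function of the inputs. We call its gradient a *$\theta$-gradient* of that gate at $\mathbf u$.

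We compute $|t|$ as $2t_+-t$, and $\max\{t,t'\}$ as $t+(t'-t)_+$. By induction, a $\theta$-gradient of a maximum of $j$ quantities is a convex combination of $\theta$-gradients of those quantities that are within $j\theta$ of the maximum.

**Lemma 5.1.** *One can construct in polynomial time a circuit and numbers $\mu,\theta\in(0,1/2)$ such that, whenever $|\mathbf u-\bar{\mathbf u}|\le\mu$, every $\theta$-gradient of the output at $\mathbf u$ is within $\eta/2$ of $\nabla h(\bar{\mathbf u})$.*

*Proof.* Let $\mu$ be the largest power of two with $\mu\le\eta/(100\Lambda)$, and let $\theta=\mu^2/64$. For $\mathbf q\in\mu\mathbf Z^2$, let $P_{\mathbf q}$ be the tangent plane of $h$ at $\bar{\mathbf q}$, with its coefficients rounded to polynomially many binary digits. We round so finely that values on $[-1,L+1]^2$ change by at most $\mu^2$, and the gradient by at most $\mu$.

Fix $\mathbf u$ with $|\mathbf u-\bar{\mathbf u}|\le\mu$, and put $h_0=h(\bar{\mathbf u})+\nabla h(\bar{\mathbf u})^T(\mathbf u-\bar{\mathbf u})$. If $\|\mathbf u-\mathbf q\|_\infty\le3\mu$, Taylor's formula gives
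$$|P_{\mathbf q}(\mathbf u)-h_0|\le15\Lambda\mu^2,\qquad|\nabla P_{\mathbf q}-\nabla h(\bar{\mathbf u})|\le6\Lambda\mu.\tag{5.1}$$

Split the mesh into the 64 classes $\mu(\mathbf o+8\mathbf Z^2)$, $\mathbf o\in\{0,\dots,7\}^2$. We build one subcircuit for each class.

*Locating the nearest point.* For $i=1,2$, put
$$d_J=u_i/\mu-o_i+12,\qquad d_{j-1}=|d_j-2^{j+2}|\quad(j=J,\dots,1),$$
where $J$ is the least integer with $2^{J+3}\ge L/\mu+13$. Then $d_j\in[0,2^{j+3}]$, and each step preserves the distance to $8\mathbf Z$. So $D_i=|d_0-4|$ is the distance from $u_i/\mu$ to $o_i+8\mathbf Z$. Every $\theta$-gradient of $D=\max\{D_1,D_2\}$ has norm at most $1/\mu$.

Suppose $D\le3$. Then all the numbers $d_j-2^{j+2}$ have absolute value at least $1$, and their signs determine the point $\mathbf q$ of the class nearest to $\mathbf u$. The gates
$$(d_j-2^{j+2}+\tfrac12)_+-(d_j-2^{j+2}-\tfrac12)_+$$
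give these signs as bits, with $\theta$-gradient zero.

*Evaluating the plane.* A Boolean circuit of polynomial size computes from these bits the digits of the positive and negative parts of the coefficients of $P_{\mathbf q}$. We implement it with the gates $1-\beta$ and $(\beta+\beta'-1)_+$. Its outputs also have $\theta$-gradient zero. A digit $\beta$ is multiplied by $u_i$ through
$$\beta u_i=\big(u_i+2-(L+4)(1-\beta)\big)_+-2\beta,$$
where the argument of the rectifier has absolute value at least $1$.

Summing, we obtain a gate $\hat P$ that equals $P_{\mathbf q}(\mathbf u)$ and has the single $\theta$-gradient $\nabla P_{\mathbf q}$ whenever $D\le3$. When $D>3$, all bits and digits still lie in $[0,1]$. Hence $|\hat P|$ always has a computable bound of polynomial length.

*Combining the classes.* The output is the maximum over the 64 classes of
$$\hat P-40\Lambda\mu^2D-K(D-2)_+.\tag{5.2}$$
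Some class has $D\le1/2$, and for it (5.2) is at least $h_0-35\Lambda\mu^2$. If $3/2\le D\le3$, then (5.2) is at most $h_0-45\Lambda\mu^2$. We choose $K$, independently of $\mathbf u$, so that the same upper bound holds for $D>3$.

Therefore only classes with $D<3/2$ come within $64\theta$ of the maximum. For these, the last term of (5.2) has $\theta$-gradient zero. By (5.1), their $\theta$-gradients are within $46\Lambda\mu\le\eta/2$ of $\nabla h(\bar{\mathbf u})$. □

### 5.2. From the circuit to an elastic network

**Lemma 5.2.** *For each type there is a rational quadratic form $Q_0$, diagonal in type* II, *with the following property. Given a circuit and rationals $\theta,\varepsilon_0>0$, one can construct in polynomial time a number $\varepsilon\in(0,\varepsilon_0]$ and a two-port network of elastic arcs, with energy $E_0$, such that:*

(i) *the arcs incident to terminals have total stiffness $2$;*

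(ii) *for each $\mathbf u$ there is a $\theta$-gradient $\boldsymbol\xi$ of the output at $\mathbf u$ for which $V=E_0-Q_0$ satisfies*
$$V(\mathbf u+\mathbf d)\le V(\mathbf u)-\varepsilon\,\boldsymbol\xi^T\mathbf d+|\mathbf d|^2,\qquad\forall\mathbf d\in\mathbf R^2.\tag{5.3}$$

*Proof.* *Normalization.* Let $\mathbf p=\nabla Q(\mathbf u)$. We take $z_i=p_i/4$, $i=1,2$, as the first two gates, and recover $\mathbf u$ from them by affine gates. We write each rectifier as $\sigma(t)-t$, where $\sigma(t)=t+t_+$ is applied to a single earlier gate.

Number the gates $1,\dots,M$, with the output last, and multiply the value of gate $j\ge3$ by $\gamma^j$. Since $\sigma$ is positively homogeneous, a small rational $\gamma\in(0,1)$ brings the circuit into the form
$$z_j=\sigma_j(\ell_j),\qquad\ell_j=\alpha_{j0}+\sum_{1\le i<j}\alpha_{ji}z_i\quad(j\ge3),\qquad|\alpha_{ji}|\le\frac1{8M}\quad(i\ge1).$$
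Each $\sigma_j$ is either the identity or $\sigma$. In the latter case $\ell_j$ is a positive multiple of one variable. For $j=1,2$, we take $\ell_j=p_j/4$ and $\sigma_j$ the identity.

Let $\Psi_j$ and $\Psi_j^*$ be the primitives of $\sigma_j^{-1}$ and $\sigma_j$ that vanish at $0$. Both are $t^2/2$ for the identity. For $\sigma$ they are $(t^2+(-t)_+^2)/4$ and $(t^2+t_+^2)/2$, respectively. Regarding $\mathbf z\in\mathbf R^M$ as free, define
$$W(\mathbf u,\mathbf z)=\sum_{j=1}^M\big(\Psi_j(z_j)+\Psi_j^*(\ell_j)-z_j\ell_j\big)-\varepsilon'z_M,\qquad\varepsilon'=\min\{\varepsilon_0,\gamma^M\theta/2\}.$$

*Construction of the network.* We can write
$$W=\sum_{i=1}^2\Big(\frac{z_i^2-p_iz_i}4+\frac{p_i^2}{32}\Big)+W_0(\mathbf z).\tag{5.4}$$
Here $W_0$ is the sum of:

- $\sum_jz_j^2/4$;
- nonnegative multiples of $z_j^2$ and $(\pm z_j)_+^2$;
- an affine function;
- one term $c\,z_iz_j$ for each $i<j$, with $|c|\le\frac1{8M}+\frac M{(8M)^2}\le\frac1{4M}$.

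Rewrite each product as
$$c\,z_iz_j=\tfrac{|c|}2(z_i\pm z_j)^2-\tfrac{|c|}2(z_i^2+z_j^2).$$
At least $z_j^2/8$ remains for each $j$, so the linear terms can be absorbed by completing squares. In particular, $W$ attains its minimum in $\mathbf z$. Up to a constant, $W_0$ is now a sum of terms
$$k\,(ez_i+e'z_j-c)_+^2,\qquad k>0,\quad e,e'\in\{+1,-1\},\tag{5.5}$$
where a term in one variable is written with $i=j$ and $e=e'$.

Give gate $j$ two nodes, with potentials $z_j^+$ and $z_j^-$. Replace (5.5) by two elastic arcs contributing
$$\tfrac k2\,(z_i^{e}-z_j^{-e'}-c)_+^2+\tfrac k2\,(z_j^{e'}-z_i^{-e}-c)_+^2.$$
This sum is invariant under the involution $z_j^\pm\mapsto-z_j^\mp$, and equals (5.5) when $z_j^\pm=\pm z_j$ for all $j$.

We join the terminals to the gates $i=1,2$ by elastic arcs contributing $I_i/48$, defined as follows.

In type Y, translate the terminal potentials $\pi_1=\pi(s_1)$, $\pi_2=\pi(s_2)$, $\pi_3=\pi(t_1)$ so that their sum is zero. Then $\pi_i=p_i$ for $i=1,2$. We take
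$$
\begin{aligned}
I_i&=4(z_i^+-\pi_i)^2+\sum_{l\ne i}\big((z_i^+-\pi_l)^2+3(z_i^--\pi_l)^2\big)\\
&=6(z_i^+)^2+6(z_i^-)^2-6p_i(z_i^+-z_i^-)+4(\pi_1^2+\pi_2^2+\pi_3^2),
\end{aligned}
$$
which is invariant under the involution.

In type II we take
$$I_i=4(z_i^+-\pi(s_i))^2+2(z_i^+-\pi(t_i))^2+2(z_i^--\pi(s_i))^2+4(z_i^--\pi(t_i))^2.$$
We extend the involution by $\pi(s_i)\mapsto-\pi(t_i)$ and $\pi(t_i)\mapsto-\pi(s_i)$. It preserves $u_i$ and $I_i$, and at its fixed points $I_i=12z_i^2-12p_iz_i+3u_i^2$.

In both types the weights in $I_i$ add up to $12$, which gives (i). By convexity, the minimization over potentials can be restricted to fixed points of the involution. There $I_i/48$ equals $(z_i^2-p_iz_i)/4$ plus a fixed quadratic form in $\mathbf u$. Comparison with (5.4) yields
$$E_0(\mathbf u)=Q_0(\mathbf u)+\min_{\mathbf z}W(\mathbf u,\mathbf z)+\text{constant},$$
with $Q_0$ as required.

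*Proof of* (ii). Let $\mathbf z$ minimize $W(\mathbf u,\cdot)$, and put $\lambda_j=\sigma_j^{-1}(z_j)-\ell_j$. Then
$$z_j-\sigma_j(\ell_j)=\sigma_j(\ell_j+\lambda_j)-\sigma_j(\ell_j)=m_j\lambda_j.$$
Here $m_j=1$ for an identity gate. For a $\sigma$-gate we can take $m_j\in[1,2]$, equal to $2$ if $\ell_j$ and $\ell_j+\lambda_j$ are both positive, and equal to $1$ if both are negative. The equations $\partial W/\partial z_i=0$ read
$$\lambda_M=\varepsilon',\qquad\lambda_i=\sum_{j>i}\alpha_{ji}m_j\lambda_j\quad(i<M),\tag{5.6}$$
with $\alpha_{21}=0$. By the chain rule, $\lambda_i/\varepsilon'$ is the derivative of gate $M$ with respect to gate $i$ when each $\sigma_j$ is replaced by multiplication by $m_j$.

Backward induction in (5.6) gives $|\lambda_j|\le\varepsilon'$. Let $z_j^0,\ell_j^0$ be the values in the exact evaluation of the circuit. We have
$$|z_j-z_j^0|\le2(|\ell_j-\ell_j^0|+\varepsilon').$$
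Forward induction now gives $|z_j-z_j^0|\le4\varepsilon'$ and $|\ell_j-\ell_j^0|\le\varepsilon'$. So $\ell_j$ and $\ell_j+\lambda_j$ are both within $\gamma^M\theta$ of $\ell_j^0$.

At a $\sigma$-gate, $\ell_j^0$ is $\gamma^j$ times the argument of the original rectifier. Hence the multipliers $\tau=m_j-1$ define a $\theta$-gradient $\boldsymbol\xi$ of the original circuit.

Finally, $W$ depends on $\mathbf u$ only through $\sum_{i\le2}(z_i-p_i/4)^2/2$, and $|\nabla Q(\mathbf d)|\le|\mathbf d|$. Therefore
$$W(\mathbf u+\mathbf d,\mathbf z)\le W(\mathbf u,\mathbf z)-\varepsilon'\gamma^M\boldsymbol\xi^T\mathbf d+|\mathbf d|^2/32.$$
This proves (5.3) with $\varepsilon=\varepsilon'\gamma^M$. □

### 5.3. From the elastic network to a linear network

We now replace the elastic arcs by fine staircases. We also allow one coarse staircase across each port, which will distinguish local minimizers from other KKT points.

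**Theorem 5.3.** *Given a smooth instance, a rational $\eta\in(0,1)$, a number $\rho\in\{0,1\}$ and a type, one can construct in polynomial time a two-port network $N$ of that type with the following property. If $(\mathbf x,\mathbf w)$ is a KKT point of* [N] *and $\mathbf u=\nabla Q^*(\mathbf w)$, then*
$$\big|\nabla h(\bar{\mathbf u})+\rho(\bar{\mathbf u}-\mathbf v)+\mathbf n\big|\le\eta\tag{5.7}$$
*for some $\mathbf v\in B$ with $\|\bar{\mathbf u}-\mathbf v\|_\infty\le1/2$ and some $\mathbf n$ in the outer normal cone of $B$ at $\bar{\mathbf u}$. If $\rho=1$ and $(\mathbf x,\mathbf w)$ is a local minimizer, $\mathbf v$ can be taken integral.*

*Proof.* Take the circuit and the numbers $\mu,\theta$ of Lemma 5.1. Replacing coefficients by their absolute values, and rectifiers by the identity, yields a bound $\Gamma$ of polynomial length on the norms of all $\theta$-gradients at all points. Apply Lemma 5.2 with
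$$\varepsilon_0=\frac{\mu^2}{12L(\Gamma+2)}.$$

Put $u_3=u_1-u_2$. Choose a rational constant $\nu\in(0,1/100]$ so small that $\nu(Q_0(\mathbf d)+|\mathbf d|^2)\le|\mathbf d|^2$ for all $\mathbf d$, and that
$$Q(\mathbf u)-\nu Q_0(\mathbf u)=\tfrac12\sum_{i=1}^3\omega_iu_i^2\tag{5.8}$$
with $\omega_i\in[1/4,1/2]$, except that $\omega_3=0$ in type II. Let $\varepsilon_1=\nu\varepsilon$.

*Construction.* Let the elastic network have $n_0$ nodes, and let $C=\max_a|c_a|$. Let $R$ be the least power of two with $R\ge(n_0+1)C$ and $R\ge100L$. For a small power of two $\mu'$, replace each elastic arc by a staircase of energy $\nu k_a\psi_{\mu',4R}(\pi(a)-c_a)$. Call the resulting energy $E_1$. We choose $\mu'$ so that $\zeta=(\mu')^2\sum_ak_a/8$ satisfies
$$2\sqrt\zeta+2\mu'\le\varepsilon_1\eta/2.\tag{5.9}$$

The network $N$ is obtained by adding staircases between terminals so that
$$
\begin{aligned}
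E_N(\mathbf u)=E_1(\mathbf u)&+\sum_{i=1}^2\Big((\omega_i-\rho\varepsilon_1)\psi_{\mu',L}(u_i)+\rho\varepsilon_1\psi_{1,L}(u_i)\Big)\\
&+\omega_3\big(\psi_{\mu',2L}(u_3)+\psi_{\mu',2L}(-u_3)\big).
\end{aligned}\tag{5.10}
$$
All numbers have polynomial length, so $N$ has polynomial size by Lemma 4.2.

*Accuracy of $E_1$.* We claim that
$$\nu E_0-\zeta\le E_1\le\nu E_0\qquad\text{on }[-R,R]^2.\tag{5.11}$$
Sort the potentials of the $n_0$ nodes. Suppose a gap between consecutive values is longer than $C$ and separates neither pair $s_i,t_i$. Lower all potentials above it until its length is $C$. This preserves $\mathbf u$. In either energy, the terms of arcs crossing the gap downward do not increase, and those of arcs crossing it upward remain zero.

Both minimizations can thus be restricted to potentials of spread at most $|u_1|+|u_2|+n_0C$. For these, $\pi(a)-c_a\le3R$, and (4.2) gives (5.11).

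*The KKT condition.* Let $(\mathbf x,\mathbf w)$ be a KKT point. By Lemmas 4.2 and 5.2(i), the staircases at $s_i$ carry at most $8\nu R+3L\le0.11R$ units in all. Hence
$$\|\mathbf u\|_\infty\le3\|\mathbf w\|_\infty\le R-1.$$

Let $\mathbf w^0\in\partial E_1(\mathbf u)$. For $|\mathbf d|\le1$, (5.3) and (5.11) give
$$(\mathbf w^0)^T\mathbf d\le E_1(\mathbf u+\mathbf d)-E_1(\mathbf u)\le\big(\nu\nabla Q_0(\mathbf u)-\varepsilon_1\boldsymbol\xi\big)^T\mathbf d+|\mathbf d|^2+\zeta.$$
Taking $|\mathbf d|=\sqrt\zeta$, we find that $\mathbf w^0$ is within $2\sqrt\zeta$ of $\nu\nabla Q_0(\mathbf u)-\varepsilon_1\boldsymbol\xi$.

By Lemma 4.1, $\nabla Q(\mathbf u)$ is a sum of subgradients of the terms of (5.10). If $\rho=1$, let $v_i$ be the subgradient of $\psi_{1,L}$ at $u_i$ that occurs in this sum. If $\rho=0$, let $\mathbf v=\bar{\mathbf u}$. In both cases $\mathbf v\in B$ and $\|\bar{\mathbf u}-\mathbf v\|_\infty\le1/2$.

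Let $\bar u_3$ be the projection of $u_3$ onto $[-2L,2L]$. Using (5.8), (5.9) and the subgradient bounds of Section 4.2, we obtain
$$
\left|\,\varepsilon_1\big(\boldsymbol\xi+\rho(\bar{\mathbf u}-\mathbf v)\big)+\begin{pmatrix}\omega_1(u_1-\bar u_1)\\ \omega_2(u_2-\bar u_2)\end{pmatrix}+\omega_3(u_3-\bar u_3)\begin{pmatrix}1\\-1\end{pmatrix}\right|\le\frac{\varepsilon_1\eta}2.\tag{5.12}
$$

Put $D=|\mathbf u-\bar{\mathbf u}|$, and take the inner product of the vector in (5.12) with $\mathbf u$. Since $(u_i-\bar u_i)u_i\ge(u_i-\bar u_i)^2$ for $i=1,2,3$, we get
$$D^2/4\le\varepsilon_0(\Gamma+2)(D+2L).$$
If $D>\mu$, then $D+2L\le3LD/\mu$, and the choice of $\varepsilon_0$ gives $D\le\mu$, a contradiction.

Thus $D\le\mu$. It follows that $u_3=\bar u_3$ and, by Lemma 5.1, that $|\boldsymbol\xi-\nabla h(\bar{\mathbf u})|\le\eta/2$. The middle vector in (5.12) lies in the normal cone at $\bar{\mathbf u}$. Dividing by $\varepsilon_1$ proves (5.7).

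At a local minimizer $E_N$ is differentiable by Lemma 4.1, and hence so is each convex term of (5.10). For $\rho=1$, each $v_i$ is then a derivative of $\psi_{1,L}$, which is an integer. □

## 6. Hardness of local minimization

We reduce from two known problems.

**SMOOTH-KKT.** Given a smooth instance with $L=1$ and a rational $\eta\in(0,1)$, find $\bar{\mathbf u}\in B$ satisfying (5.7) with $\rho=0$. This is CLS-hard, even under the promise that the input has the stated properties [4, Theorem 4.1].

**ITER.** Given a Boolean circuit for a map $S$ of $\{0,\dots,L-1\}$ into itself, where $L$ is a power of two and $S(0)>0$, find $j$ such that either $S(j)<j$, or $S(j)>j$ and $S(S(j))=S(j)$. This is PLS-complete [14]; see also [10, Definition 2.2].

Theorem 5.3 applies directly to the first problem. For the second we need a function adapted to the coarse staircases.

### 6.1. A function without false solutions

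**Lemma 6.1.** *From an instance of* ITER *one can construct in polynomial time a smooth instance with the following property. Suppose that $\bar{\mathbf u},\mathbf v,\mathbf n$ are as in Theorem* 5.3, *with $\rho=1$, $\eta=0.1$ and $\mathbf v$ integral. Then $\mathbf v$ yields a solution of* ITER.

*Proof.* *Heights on the grid.* Call $j$ *active* if $j<L$ and $S(j)>j$. A point $(S(j),j)$ with $j$ active and $S(j)$ inactive is a *solution point*: either $j$ or $S(j)$ solves ITER. In the spirit of the embeddings in [4, 10], define the following subset of the grid $B\cap\mathbf Z^2$:
$$X=\{(i,j)\mid i\text{ active},\ j\le i\}\ \cup\ \{(i,j)\mid j\text{ active},\ j\le i\le S(j)\}.$$
Put $\Phi(i,j)=-(i+j)$ on $X$, and $\Phi(i,j)=i+j$ elsewhere.

Since $(0,0)\in X$, each grid point outside $X$ has a left or lower neighbor with smaller $\Phi$. Each point of $X$ other than a solution point has a right or upper neighbor in $X$. So a fixed polynomial-time rule assigns to each non-solution point $\mathbf v$ a horizontal or vertical neighbor $\mathbf v^+$ with $\Phi(\mathbf v^+)\le\Phi(\mathbf v)-1$.

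*Extension to the square.* On $[-0.6,L+0.6]^2$ let
$$G_0(\mathbf u)=\max\{\Phi(\mathbf v)\mid\mathbf v\in B\cap\mathbf Z^2,\ \|\mathbf u-\mathbf v\|_\infty\le0.6\}.$$
Near a non-solution point $\mathbf v$, use orthonormal coordinates $(t,t')$ in which $\mathbf v=(0,0)$ and $\mathbf v^+=(1,0)$. The *channel* of $\mathbf v$ is the rectangle
$$-0.2\le t\le0.6,\qquad|t'|\le0.2.$$
Distinct channels are disjoint, because two points cannot be assigned to each other.

On the channel of $\mathbf v$, let $G$ be the affine function of $t$ that equals $\Phi(\mathbf v)$ at $t=-0.2$ and $\Phi(\mathbf v^+)$ at $t=0.6$. Outside the channels, let $G=G_0$.

Let $h$ be the convolution of $G$ with the product of two triangular probability densities on $[-0.05,0.05]$. Since $|G|\le2L$, the function $h$ is continuously differentiable and admits $\Lambda=O(L)$. Near any point, $G$ is affine on each of boundedly many rational rectangles. So $h$ and $\nabla h$ are computed exactly by integrating polynomials.

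*Behavior near a non-solution point.* Fix such a point $\mathbf v$ and consider the square $|t|,|t'|\le0.55$. It meets only the channel of $\mathbf v$ and the channels leading to $\mathbf v$. The latter can enter only from the left, from above or from below. We make two observations.

(A) *For fixed $t$, $G$ is constant on $|t'|\le0.2$ and does not decrease as $t'$ moves away from $0$.* This holds for $G_0$, which can only jump upward at $|t'|=0.4$. The channel of $\mathbf v$, and a channel entering from the left, replace $G_0$ on $|t'|\le0.2$ by a value that is independent of $t'$ and no larger. A channel entering from above or below occupies $|t|\le0.2$, $|t'|\ge0.4$. On it $G$ rises outward from $\Phi(\mathbf v)$, which is the value of $G$ just inside.

(B) *For fixed $t'$ with $|t'|\le0.2$, $G$ is nonincreasing in $t$, and has slope at most $-1$ for $t\ge-0.2$.* Indeed, for $t\le-0.4$ it is either a constant that is at least $\Phi(\mathbf v)$, or it descends to $\Phi(\mathbf v)$ along a channel. It equals $\Phi(\mathbf v)$ for $-0.4<t\le-0.2$, and then follows the channel of $\mathbf v$.

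Now let $\bar{\mathbf u}=(t,t')\in B$ with $|t|,|t'|\le1/2$. Suppose first that $|t'|>0.15$. The corresponding coordinate of $\bar{\mathbf u}$ is not an integer, so the $t'$-component of $\mathbf n$ is zero. By (A), $t'\,\partial h/\partial t'\ge0$. The $t'$-component in (5.7) therefore exceeds $0.15$ in absolute value.

Suppose instead that $|t'|\le0.15$. By (B), $\partial h/\partial t\le0$, and $\partial h/\partial t\le-1$ when $t\ge-0.15$. Hence $\partial h/\partial t+t\le-0.15$. Since $\mathbf v^+\in B$ and $t\le1/2$, the $t$-component of $\mathbf n$ is nonpositive.

In both cases (5.7) fails. So $\mathbf v$ must be a solution point. □

### 6.2. Classification of the patterns of nonlinear arcs

**Theorem 6.2.** *Let $H$ be a fixed simple graph without isolated nodes.*

(i) *If $H$ has at most three nodes, a local minimizer of $[\mathrm F(H)]$ can be found in polynomial time.*

(ii) *If $H$ has at least four nodes, finding a local minimizer of $[\mathrm F(H)]$ is PLS-complete, and finding a KKT point is CLS-hard.*

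*Proof.* Part (i) follows from Example 3.1 and Theorem 3.2. Membership in PLS was shown in Section 2.2.

For either type, Theorem 5.3 with $\rho=0$ reduces SMOOTH-KKT to finding a KKT point of [N]. With $\rho=1$ and the function of Lemma 6.1, it reduces ITER to finding a local minimizer of [N]: one computes $\bar{\mathbf u}$ and tests the at most four grid points within maximum-norm distance $1/2$. This proves (ii) for two disjoint edges and for the claw.

A simple graph without isolated nodes and without two disjoint edges is a star or a triangle. Hence every $H$ in (ii) contains two disjoint edges or a claw. We add its remaining edges to the network as arcs whose bounds are both zero. □

### 6.3. Return to the production-transportation problem

**Theorem 6.3.** *For* [P] *with the increasing concave costs $g_i(y_i)=y_i(2\delta-y_i)$, $i=1,2,3$, finding a local minimizer is PLS-complete, and finding a KKT point is CLS-hard.*

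*Proof.* Membership in PLS was shown in Section 2.2. For hardness, let $N$ be a network of type Y from Theorem 5.3, rescaled to integer data. Let $K_q$ be the total capacity of the arcs entering node $q$. By construction, $K_q>0$ for every node.

We define an instance of [P] as follows.

- The three terminals are the factories $1,2,3$.
- Every other node $q$ is a warehouse with supply $K_q$.
- Every arc $a$ is a market with demand $\kappa_a$. Its unit cost is $c_a$ from the tail of $a$, zero from the head, and a large integer $\Omega$ from every other source.

Then $\delta=K_1+K_2+K_3$. For the moment, take the production cost $-\sum_i(y_i-K_i)^2/2$.

The plans that avoid the routes of cost $\Omega$ correspond exactly to the flows of $N$. The flow $x_a$ is the amount that market $a$ receives from the tail of $a$, and
$$(y_1-K_1,\ y_2-K_2,\ y_3-K_3)=(w_1,\ w_2,\ -w_1-w_2).$$
The objective values agree under this correspondence.

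Choose $\Omega>(m+n+1)(\delta+\max_a|c_a|)$. Suppose a KKT point uses a route of cost $\Omega$. Decompose the move from this point to the plan of the zero flow into conforming cycles. No cycle increases the shipment on such a route, and some cycle decreases one. All other coefficients of the linearized objective have absolute value at most $\delta+\max_a|c_a|$. That cycle therefore has negative linearized cost, a contradiction.

Every KKT point of our instance is thus a flow of $N$, and hence a KKT point of [N]. Likewise, every local minimizer of the instance is a local minimizer of [N].

It remains to normalize the costs. We have
$$-\tfrac12(y_i-K_i)^2=\tfrac12y_i(2\delta-y_i)+(K_i-\delta)y_i-\tfrac12K_i^2.$$
Add $K_i-\delta$ to each shipping cost from factory $i$, double the objective, and add a common constant to all shipping costs to make them positive. This gives an instance of the stated form with the same KKT points and local minimizers. The reductions in the proof of Theorem 6.2 now give the result. □

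**Remark.** Exponentially large values of $\delta$ are essential to this construction, since the algorithm of [13] finds even a global minimizer in time polynomial in $m$, $n$ and $\delta$. By Theorem 6.3, that dependence on $\delta$ cannot be made polylogarithmic, even for a local minimizer, unless every problem in PLS is solvable in polynomial time. By Theorem 3.2, it can be for a local minimizer as soon as one of the three costs is linear. □
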